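\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bfx}{{\bf x}}
\newcommand{\bfy}{{\bf y}}
\newcommand{\bfz}{{\bf z}}
\newcommand{\bfq}{{\bf q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{A Counting Argument for Power Weighted Shortest Paths\\ in Clustered Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of McKenzie and Damelin that clusters sampled from disjoint compact manifolds shrink, at an explicit rate, in a power weighted shortest path metric. The only probabilistic tool is a union bound over families of disjoint empty balls. The proof also improves the failure probability and holds for every sample size.
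\end{abstract}

\section{Introduction}
A metric is useful for clustering when it makes each cluster small compared with the gaps between clusters. McKenzie and Damelin \cite{McKenzie2019} showed that the power weighted shortest path metric with exponent $p>1$ (the $p$-wspm, see \S\ref{sec:Metric}) has this property when each cluster is sampled from its own compact manifold. Distinct clusters stay a fixed distance apart. A cluster of $N$ points on a $d$-dimensional manifold has diameter $O(N^{(1-p)/(pd)})$, outside an event of stretched exponentially small probability. The diameter bound \cite[Theorem 4.6]{McKenzie2019} is their main theorem, and they deduce it from a limit theorem of Hwang, Damelin and Hero \cite{Hwang2016}.

The rate is easy to guess, since it is the length of a path with $N^{1/d}$ legs of size $N^{-1/d}$. The obstacle is that a random sample has holes of radius about $(\log N/N)^{1/d}$, so bounding every leg by the largest hole loses a power of $\log N$. We avoid this loss by counting the holes of each size along a geodesic. Specifically:

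\begin{enumerate}
\item We prove the diameter bound using the triangle inequality, the pigeonhole principle and the union bound. No limit theorem, concentration inequality or result from percolation theory is used.

\item We improve the failure probability for a cluster from
$$
\exp\left(-\theta N^{1/(p(d+2p))}+O(\log N)\right) \quad\text{to}\quad N^{3}\exp\left(-N^{1/\max\{d,\,p+2\}}\right).
$$

\item The same argument covers curves and manifolds with boundary, both of which are excluded in \cite{Hwang2016}.
\end{enumerate}

Notation and earlier work are in \S\ref{sec:Definitions}. The proof occupies \S\ref{sec:Different}--\ref{sec:Same}. In \S\ref{sec:Discussion} we compare our statement with that of \cite{McKenzie2019}, where one $n$ must be read as $n_{\min}$ unless the clusters have comparable sizes.

\section{Definitions and Notation}
\label{sec:Definitions}
We write $\|\cdot\|$ for the Euclidean norm on $\mathbb{R}^D$, $|S|$ for the size of a finite set $S$, and $[J]=\{1,\ldots,J\}$, with $[0]=\emptyset$. The exponent $1\leq p<\infty$ is fixed throughout.

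\subsection{Data Model}
\label{sec:DataModel}
The model is that of \cite{McKenzie2019}. Let $\M_1,\ldots,\M_\ell\subset\mathbb{R}^D$ be smooth, compact, connected, embedded manifolds, possibly with boundary, at Euclidean distance at least $\delta>0$ from one another. The manifold $\M_a$ has dimension $d_a\geq1$, geodesic distance $\dist_a$ and geodesic diameter $\Delta_a$. (Connectedness is implicit in \cite{McKenzie2019}, where $\Delta_a$ is finite.) Note that $\|\bfx-\bfy\|\leq\dist_a(\bfx,\bfy)$.

The cluster $\X_a$ consists of $n_a\geq 1$ independent samples from a probability measure $\mu_a$ on $\M_a$ whose density is bounded below by a positive constant. We set
$$
\X=\bigcup_a\X_a,\qquad n=\sum_a n_a,\qquad n_{\min}=\min_a n_a,\qquad d_{\max}=\max_a d_a .
$$
Let $B_a(\bfz,r)$ be the open ball in $(\M_a,\dist_a)$. We need two standard facts.

\begin{itemize}
\item[(G)] Any $\bfx,\bfy\in\M_a$ are joined by a curve $\eta:[0,\dist_a(\bfx,\bfy)]\to\M_a$ with $\dist_a(\eta(t),\eta(t'))=|t-t'|$ for all $t,t'$.

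\item[(V)] There is $c_a\in(0,1]$ such that $\mu_a(B_a(\bfz,r))\geq c_a(r/\Delta_a)^{d_a}$ for all $\bfz\in\M_a$ and $0<r\leq\Delta_a$.
\end{itemize}

Fact (G) is the existence of shortest paths in a compact length space \cite[\S2.5]{Burago2001}. For (V), cover $\M_a$ by the images of finitely many smooth embeddings $\phi$ of the cube $[0,1]^{d_a}$. These have a common Lipschitz constant $K$ and Jacobians bounded away from zero. If $\bfz=\phi(u)$, then $B_a(\bfz,r)$ contains the image of $\{v\in[0,1]^{d_a}:\|v-u\|<r/K\}$. For $r\leq\Delta_a$ this set has volume at least a constant times $r^{d_a}$.

\subsection{Power Weighted Shortest Path Metrics}
\label{sec:Metric}
For $\bfx,\bfy\in\X$, the $p$-wspm is
$$
d^{(p)}_{\X}(\bfx,\bfy):=\min\Big(\sum_{j=0}^{J}\|\bfq_{j+1}-\bfq_j\|^p\Big)^{1/p},
$$
the minimum being over all $J\geq0$ and all paths $\bfx=\bfq_0\to\bfq_1\to\cdots\to\bfq_{J+1}=\bfy$ with vertices in $\X$. Vertices may repeat, since deleting a loop never lengthens a path. Allowing only vertices in $\X_a$ gives a metric $d^{(p)}_{\X_a}$ on $\X_a$, and there $d^{(p)}_{\X}\leq d^{(p)}_{\X_a}$. The two quantities of interest are
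$$
\epsilon_1:=\max_{a\in[\ell]}\ \max_{\bfx,\bfy\in\X_a}d^{(p)}_{\X}(\bfx,\bfy),
\qquad
\epsilon_2:=\min_{a\neq b}\ \min_{\bfx\in\X_a,\,\bfy\in\X_b}d^{(p)}_{\X}(\bfx,\bfy).
$$

\subsection{Prior work}
The bound on $\epsilon_1$ in \cite{McKenzie2019} rests on \cite[Theorem 1]{Hwang2016}, which identifies the limit of the rescaled path distance. That theorem is proved using convergence of the mean in a Poisson model, a bound on the number of legs of an optimal path, Talagrand's inequality, couplings with locally uniform samples, and a transfer to the manifold. Further limit theorems, under the name Fermat distance, appear in \cite{Groisman2022,Fernandez2023,Gallo2026}. These results say much more than an upper bound, and we do not reprove them.

The closest earlier argument we know is that of Howard and Newman \cite[Lemma 3.3]{Howard2001}, who also bound an upper tail by exhibiting one suboptimal path. They work with a homogeneous Poisson process in $\mathbb{R}^d$. Their path is steered through a sequence of cones so as to produce independent increments, to which they apply large deviation estimates for sums with stretched exponential tails. In that setting their tail exponent corresponds to $1/\max\{d,p\}$, which is better than ours when $d<p+2$. To apply their lemma here one would also have to confine the path to charts and pass from a Poisson process to a non-uniform sample of fixed size. Our proof needs neither these transfers, nor the cone construction, nor the large deviation estimates.

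The path we use follows the data points nearest to a geodesic, which is an old idea. It is a discretized form of the Voronoi path of Dobkin, Friedman and Supowit \cite{Dobkin1990}. For $p=2$, the relation between the $p$-wspm and the distance from a curve to the data is developed in \cite{Cohen2015,Chu2017}. Union bounds over disjoint empty regions are likewise routine in percolation. Our contribution is the observation that one such count (Lemma \ref{lemma:Count}) gives the whole theorem, including its probability estimate.

\section{$p$-wspm's on Disjoint Manifolds}

\subsection{Paths between points in different clusters}
\label{sec:Different}
For completeness we recall the separation bound \cite[Theorem 4.1]{McKenzie2019} and its proof.

\begin{theorem}
We have $\epsilon_2\geq\delta$.
\end{theorem}

\begin{proof}
A path between two clusters has a leg whose endpoints lie on different manifolds. That leg alone has length at least $\delta$.
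\end{proof}

\subsection{Counting holes along a geodesic}
Fix a cluster $\X_a$ with $N:=n_a\geq3$ points, and drop the subscript $a$ from $d_a,\Delta_a,c_a,\mu_a,\dist_a$ and $B_a$. Put
$$
m:=N^{1/d},\qquad A:=\big(3(p+3)/c\big)^{1/d}\geq1,\qquad h:=A\Delta/m .
$$
Then $\Delta/h\leq m$, and (V) becomes
\begin{equation}
\mu(B(\bfz,kh))\geq\frac{3(p+3)k^d}{N}\qquad\text{for }0<k\leq\Delta/h .
\label{eq:Mass}
\end{equation}

Condition on the positions $\bfx,\bfy$ of two given samples. The other $N-2\geq N/3$ samples remain independent with law $\mu$. Take $\eta$ as in (G), let $J:=\lfloor\dist(\bfx,\bfy)/h\rfloor\leq m$, and mark the points
$$
\bfz_j:=\eta(jh)\quad(0\leq j\leq J),\qquad \bfz_{J+1}:=\bfy .
$$
Let $\bfq_j$ be a point of $\X_a$ nearest to $\bfz_j$ in geodesic distance, so that $\bfq_0=\bfx$ and $\bfq_{J+1}=\bfy$. For integers $k\geq1$ define
$$
r_j:=\dist(\bfz_j,\bfq_j)/h,\qquad H_k:=\{j\in[J]: r_j\geq k\}.
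$$
Thus $j\in H_k$ when the ball $B(\bfz_j,kh)$ contains no sample. In particular, $H_k$ is empty for $k>\Delta/h$. We first show that large holes are rare.

\begin{lemma}
\label{lemma:Count}
Let $w:=\max\{d,p+2\}$. For every integer $1\leq k\leq\Delta/h$,
$$
\mathbb{P}\left[\,|H_k|>2m/k^{p+1}\ \middle|\ \bfx,\bfy\,\right]\leq\exp(-N^{1/w}).
$$
\end{lemma}

\begin{proof}
Let $s:=\lceil m/k^{p+2}\rceil\geq1$. If $|H_k|>2m/k^{p+1}$, then by the pigeonhole principle $H_k$ contains a set $S$ of $s$ indices that are congruent modulo $2k$.

Fix any set $S\subset[J]$ of $s$ congruent indices. By (G) the points $\bfz_j$, $j\in S$, are at least $2kh$ apart, so the balls $B(\bfz_j,kh)$ are disjoint. By \eqref{eq:Mass} their union has measure at least $3(p+3)sk^d/N$. The probability that the other $N-2$ samples all miss it is therefore at most $e^{-(p+3)sk^d}$.

Since $ek\leq e^{k}\leq e^{k^d}$, the number of choices for $S$ is at most
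$$
\frac{m^s}{s!}\leq\Big(\frac{em}{s}\Big)^{s}\leq(ek^{p+2})^s\leq e^{(p+2)sk^d}.
$$
By the union bound, the probability in the lemma is at most $e^{-sk^d}$. Finally, $(sk^d)^w\geq(sk^{p+2})^d\geq m^d=N$.
\end{proof}

The second step is deterministic.

\begin{lemma}
\label{lemma:Path}
If $|H_k|\leq2m/k^{p+1}$ for every integer $k\geq1$, then
$$
d^{(p)}_{\X_a}(\bfx,\bfy)\leq20hm^{1/p}=20A\Delta\,N^{(1-p)/(pd)} .
$$
\end{lemma}

\begin{proof}
Each $r_j$ is either less than $1$ or lies in $[k,2k)$ for some $k\in\{1,2,4,\ldots\}$. Hence
$$
\sum_{j=1}^{J}r_j^p\leq m+\sum_{k=1,2,4,\ldots}(2k)^p\,\frac{2m}{k^{p+1}}=(1+2^{p+2})m\leq9^pm .
$$
Passing through $\bfz_j$ and $\bfz_{j+1}$ shows that $\|\bfq_{j+1}-\bfq_j\|\leq h(r_j+1+r_{j+1})$. Since $r_0=r_{J+1}=0$ and $J+1\leq2m$, the triangle inequality for the $p$-norm gives
$$
\Big(\sum_{j=0}^{J}\|\bfq_{j+1}-\bfq_j\|^p\Big)^{1/p}\leq h\left(9m^{1/p}+(2m)^{1/p}+9m^{1/p}\right)\leq20hm^{1/p}.
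$$
The left side is the length of a path from $\bfx$ to $\bfy$ through $\X_a$.
\end{proof}

\subsection{Paths between points in the same cluster}
\label{sec:Same}

\begin{theorem}
\label{thm:Cluster}
Let $C_a:=20\Delta_a\big(3(p+3)/c_a\big)^{1/d_a}$. For every $a\in[\ell]$,
$$
\mathbb{P}\Big[\max_{\bfx,\bfy\in\X_a}d^{(p)}_{\X_a}(\bfx,\bfy)>C_an_a^{(1-p)/(pd_a)}\Big]\leq n_a^3\exp\left(-n_a^{1/\max\{d_a,\,p+2\}}\right).
$$
\end{theorem}

\begin{proof}
If $n_a\leq2$, the maximum is at most $\Delta_a\leq C_a/2$ and the event is empty. Otherwise fix a pair of sample indices and condition on the two samples. By Lemma \ref{lemma:Path}, their distance can exceed the stated bound only if the event of Lemma \ref{lemma:Count} occurs for one of at most $\Delta/h\leq n_a$ values of $k$. This has conditional probability at most $n_a\exp(-n_a^{1/w})$, whatever the positions of the two samples. Integrate over these positions, and sum over the fewer than $n_a^2$ pairs.
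\end{proof}

The main theorem of \cite{McKenzie2019} follows.

\begin{corollary}
\label{cor:Main}
Let $C:=\max_aC_a$. For the data model of \S\ref{sec:DataModel} and any $1\leq p<\infty$,
\begin{align*}
\mathbb{P}\left[\epsilon_1\leq Cn_{\min}^{(1-p)/(pd_{\max})}\right]
&\geq1-n^3\exp\left(-n_{\min}^{1/\max\{d_{\max},\,p+2\}}\right)\\
&\geq1-\exp\left(-n_{\min}^{1/(p(d_{\max}+2p))}+3\log n\right).
\end{align*}
\end{corollary}

\begin{proof}
Sum Theorem \ref{thm:Cluster} over $a$, using $d^{(p)}_{\X}\leq d^{(p)}_{\X_a}$, $n_a\geq n_{\min}$, $d_a\leq d_{\max}$ and $\sum_an_a^3\leq n^3$. The second inequality holds because $p(d_{\max}+2p)$ is at least $d_{\max}$ and at least $p+2$.
\end{proof}

\subsection{Discussion}
\label{sec:Discussion}
The rate in Corollary \ref{cor:Main} is the one announced at the start of \cite[\S4]{McKenzie2019}. The display in \cite[Theorem 4.6]{McKenzie2019} has $n$ in place of $n_{\min}$ in the bound on $\epsilon_1$. For $p=1$ the two forms agree. If $n_{\min}\geq\beta n$ for a fixed $\beta>0$, the form with $n$ follows from Corollary \ref{cor:Main} on replacing $C$ by $C/\beta$.

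For $p>1$ and unrestricted cluster sizes, the form with $n$ is false. To see this, sample $N$ and $N^2$ points uniformly from two disjoint unit circles. With probability tending to one, the smaller cluster contains two points at Euclidean distance at least $1$. A path between them that leaves the cluster has length at least $\delta$. A loop-free path within the cluster has fewer than $N$ legs, so by H\"older's inequality its length is at least $N^{(1-p)/p}$. Thus $\epsilon_1\geq\min\{\delta,N^{(1-p)/p}\}$, which is not $O(n^{(1-p)/p})$.

\begin{remark}
The probability bound in \cite{McKenzie2019} has an unspecified constant $\theta_0'$ in front of the power of $n_{\min}$. Corollary \ref{cor:Main} has $\theta_0'=1$. Any other positive value is obtained by replacing $p+3$ with $p+2+\theta_0'$ in $A$ and $C_a$, since the union bound in Lemma \ref{lemma:Count} then gives $e^{-\theta_0'sk^d}$.
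\end{remark}

\section{Conclusions and Future Directions}
Clusters contract in a $p$-wspm because, with high probability, at most $2m/k^{p+1}$ of the marks on a geodesic lie in holes of radius $kh$. The count uses only (G) and (V), so it applies to any compact geodesic space carrying a probability measure that satisfies (V). We have not optimized the exponent $1/\max\{d,p+2\}$. It would be interesting to know whether an equally short argument, with paths that go around large holes, gives the optimal one.

\begin{thebibliography}{10}

\bibitem{Burago2001}
D.~Burago, Y.~Burago and S.~Ivanov,
\newblock \emph{A Course in Metric Geometry},
\newblock American Mathematical Society, 2001.

\bibitem{Chu2017}
T.~Chu, G.~Miller and D.~Sheehy,
\newblock Exact computation of a manifold metric, via Lipschitz embeddings and shortest paths on a graph,
\newblock arXiv:1709.07797.

\bibitem{Cohen2015}
M.~Cohen, B.~Fasy, G.~Miller, A.~Nayyeri, D.~Sheehy and A.~Velingker,
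\newblock Approximating nearest neighbor distances,
\newblock arXiv:1502.08048.

\bibitem{Dobkin1990}
D.~Dobkin, S.~Friedman and K.~Supowit,
\newblock Delaunay graphs are almost as good as complete graphs,
\newblock \emph{Discrete \& Computational Geometry}, \textbf{5} (1990), 399--407.

\bibitem{Fernandez2023}
X.~Fern\'andez, E.~Borghini, G.~Mindlin and P.~Groisman,
\newblock Intrinsic persistent homology via density-based metric learning,
\newblock \emph{Journal of Machine Learning Research}, \textbf{24} (2023). arXiv:2012.07621.

\bibitem{Gallo2026}
S.~Gallo, M.~Jonckheere and A.~H.~Wences,
\newblock Fermat costs and path-dependent first-passage percolation,
\newblock arXiv:2611.28268.

\bibitem{Groisman2022}
P.~Groisman, M.~Jonckheere and F.~Sapienza,
\newblock Nonhomogeneous Euclidean first-passage percolation and distance learning,
\newblock \emph{Bernoulli}, \textbf{28} (2022), 255--276.

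\bibitem{Howard2001}
C.~D.~Howard and C.~M.~Newman,
\newblock Geodesics and spanning trees for Euclidean first-passage percolation,
\newblock \emph{The Annals of Probability}, \textbf{29} (2001), 577--623.

\bibitem{Hwang2016}
S.~J.~Hwang, S.~Damelin and A.~Hero~III,
\newblock Shortest path through random points,
\newblock \emph{The Annals of Applied Probability}, \textbf{26} (2016), 2791--2823.

\bibitem{McKenzie2019}
D.~McKenzie and S.~Damelin,
\newblock Power weighted shortest paths for clustering Euclidean data,
\newblock arXiv:1905.13345.

\end{thebibliography}
\end{document}
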